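# WORST-CASE FALSE ALARM RATE OF ADAPTIVE DETECTORS UNDER ARBITRARY TRAINING DATA CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the detection of a signal from a known $d$-dimensional subspace in $M$-dimensional Gaussian noise, whose covariance is estimated from $N\ge M$ training samples. Each sample may carry an additive contamination of arbitrary direction and power, independent of the noise. For all finite $M$ and $N$, we determine the exact worst-case false alarm probability of the classical adaptive detectors. For Kelly's GLRT and the AMF it is the nominal value: no such contamination can raise it. For the ANMF, ABORT and Rao detectors, under contamination of rank at most $r\le M-d$, it is the larger value obtained on clean data with $(M,N)$ replaced by $(M-r,N-r)$. Both results follow from one coupling, based on a mixture representation of the noncentral Wishart law.

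We also show that one contaminated sample can drive the false alarm probability of the low-rank ANMF to one as the white noise vanishes. Finally, we construct a low-rank detector which keeps its level under every contamination of the above type. On clean data, in the high dimensional spiked regime, it has the detection probability of the improved low-rank ANMF.

***Index Terms*—** Contaminated Training Data, CFAR, GLRT, LR-ANMF, Noncentral Wishart Distribution

## 1. INTRODUCTION

An adaptive detector decides whether an observation $\mathbf x\in\mathbb C^M$ contains a signal from the range of a known $M\times d$ matrix $\mathbf B$ of rank $d$. When $d=1$ we write $\mathbf B=\mathbf b$. The null hypothesis is

$$\mathcal H_0:\ \mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R),$$

where $\mathbf R\succ0$ is unknown and is learned from $N\ge M$ training samples. The usual detectors have a constant false alarm rate (CFAR): their probability of false alarm (PFA) does not depend on $\mathbf R$. This guarantee assumes that the training samples contain only noise, which can rarely be verified. We consider instead

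$$\mathbf y_n=\mathbf n_n+\mathbf c_n,\qquad n=1,\dots,N,\tag{1}$$

where the $\mathbf n_n$ are i.i.d. $\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R)$, independent of $\mathbf x$, and $\mathbf C=[\mathbf c_1,\dots,\mathbf c_N]$ is an arbitrary deterministic matrix. By conditioning, our PFA bounds extend to any random $\mathbf C$ independent of $\mathbf x$ and of the $\mathbf n_n$. They therefore cover any number of interfering targets, as well as independent Gaussian samples with distinct covariances $\mathbf R_n\succeq\mathbf R$.

Set $\mathbf S=\sum_n\mathbf y_n\mathbf y_n^*$, so that $\mathbf S/N$ is the sample covariance matrix (SCM), and let $\mathbf A=\mathbf S+\mathbf x\mathbf x^*$ be the pooled matrix. Define

$$G=\frac{\det(\mathbf B^*\mathbf S^{-1}\mathbf B)}{\det(\mathbf B^*\mathbf A^{-1}\mathbf B)},\qquad D=1+\mathbf x^*\mathbf S^{-1}\mathbf x .\tag{2}$$

Almost surely $1<G\le D$, and the Sherman–Morrison formula gives

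$$Z:=\mathbf x^*\mathbf S^{-1}\mathbf B(\mathbf B^*\mathbf S^{-1}\mathbf B)^{-1}\mathbf B^*\mathbf S^{-1}\mathbf x=(1-1/G)\,D .$$

The classical statistics are functions of $(G,D)$, nondecreasing in $G$:

| Detector | Statistic | Variation in $D$ at fixed $G$ |
|---|---|---|
| Kelly's generalized likelihood ratio test (GLRT) [3, 4] | $Z/D$ | constant |
| Adaptive matched filter (AMF) [5] | $Z$ | increasing |
| Energy detector | $D-1$ | increasing |
| Kalson's detector, $\epsilon\ge0$ [6] | $Z/(1+\epsilon(D-1))$ | sign of $1-\epsilon$ |
| Adaptive normalized matched filter (ANMF) [7] | $Z/(D-1)$ | decreasing |
| ABORT [8] | $(1+Z)/(1+D)$ | decreasing |
| Rao test [9] | $(G-1)/D$ | decreasing |

Gerlach [2] computed the PFA and the probability of detection (PD) of the GLRT when one sample is contaminated. Vallet, Ginolhac, Pascal and Forster [1] let $N_c$ samples contain a common signature, and obtained high dimensional limits for the low-rank ANMF (LR-ANMF) [14] and its improved version [15]. Another line of work [10–13] treats identically distributed training samples with a mismatched covariance. It provides integrals or stochastic representations, to be evaluated for each given mismatch.

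In practice the contamination is unknown, so one needs a guarantee that holds for all contaminations at once. It is commonly expected, for instance in [1], that contamination lowers the PFA because it inflates the SCM. However, it also perturbs the adaptive filter, and Besson [13] shows that a mismatch generally adds a noncentrality to Kelly's statistic under $\mathcal H_0$, which pushes the PFA upward. We know of no earlier result that decides between these effects under model (1).

In this paper we compute the supremum of the PFA over $\mathbf C$ for every detector in the table. Kelly's GLRT marks the boundary: statistics that are nondecreasing in $D$ keep their level, and strictly decreasing ones lose it. Section 2 establishes the underlying coupling. Section 3 derives the worst-case PFA, an extension to several test cells, and a lower bound on the PD. Section 4 treats low-rank detectors, and Section 5 gives a numerical example.

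## 2. STRUCTURE OF THE SCM WITH CONTAMINATED SAMPLES

We work under $\mathcal H_0$ throughout this section, and first recall the clean case.

**Theorem 1** ([3, 4]). *If $\mathbf C=\mathbf 0$, then $(\log G,\log D)$ has the law of*

$$\Big(\sum_{k=M-d+1}^M\frac{E_k}{N-k+1},\ \sum_{k=1}^M\frac{E_k}{N-k+1}\Big),$$

*where $E_1,\dots,E_M$ are i.i.d. standard exponential variables.*

We will show that contamination adds random nonnegative integers to these denominators, and can then only decrease $G$ further.

Let $\boldsymbol\Omega=\mathbf R^{-1/2}\mathbf C\mathbf C^*\mathbf R^{-1/2}$. For an integer partition $\lambda=(\lambda_1\ge\dots\ge\lambda_M\ge0)$, set $|\lambda|=\sum_k\lambda_k$ and $\lambda_{M+1}=0$. Denote by $\dim\lambda$ the number of standard Young tableaux of shape $\lambda$, and by $s_\lambda(\mathbf X)$ the Schur polynomial in the eigenvalues of $\mathbf X$. Define

$$p_\lambda=e^{-\operatorname{tr}\boldsymbol\Omega}\,\frac{\dim\lambda}{|\lambda|!}\,s_\lambda(\boldsymbol\Omega).\tag{3}$$

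This is a probability law under which $\lambda_k=0$ for $k>\operatorname{rank}\mathbf C$. For rank one, $\lambda_1$ is Poisson with mean $\operatorname{tr}\boldsymbol\Omega$.

**Theorem 2.** *Let $\mathbf R=\mathbf I$. Then $\mathbf S$ has the law of $\mathbf U\mathbf L\mathbf L^*\mathbf U^*$, for a random pair $(\lambda,\mathbf U)$ in which $\lambda$ has law (3) and $\mathbf U$ is unitary. Given $(\lambda,\mathbf U)$, the matrix $\mathbf L$ is lower triangular with independent entries*

$$L_{kk}^2\sim\mathrm{Gamma}(N-k+1+\lambda_k),\qquad L_{jk}\sim\mathcal N_{\mathbb C}(0,1)\quad(j>k).$$

*The first $\operatorname{rank}\mathbf C$ columns of $\mathbf U$ span the range of $\mathbf C$.*

In other words, a noncentral Wishart law is a mixture of rotated Riesz laws [18].

*Proof.* Let $\mathbf X_{[k]}$ be the leading $k\times k$ block of $\mathbf X$, and set

$$\Delta_\lambda(\mathbf X)=\prod_{k=1}^M(\det\mathbf X_{[k]})^{\lambda_k-\lambda_{k+1}},\qquad [N]_\lambda=\prod_{k=1}^M\frac{(N-k+\lambda_k)!}{(N-k)!}.$$

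We use two classical formulas. By [16], the density of $\mathbf S$ with respect to the central Wishart law is

$$e^{-\operatorname{tr}\boldsymbol\Omega}\sum_\lambda\frac{\dim\lambda}{|\lambda|!\,[N]_\lambda}\,s_\lambda(\boldsymbol\Omega^{1/2}\mathbf S\boldsymbol\Omega^{1/2}).\tag{4}$$

By [17, Ch. XI], for $\mathbf X\succeq0$ we have $s_\lambda(\mathbf X)=s_\lambda(\mathbf I)\int\Delta_\lambda(\mathbf Q^*\mathbf X\mathbf Q)\,d\mathbf Q$, where $d\mathbf Q$ is the Haar probability on the unitary group.

Take a measurable QR factorization $\boldsymbol\Omega^{1/2}\mathbf Q=\mathbf U\mathbf T$, with $\mathbf U=\mathbf U(\mathbf Q)$ unitary and $\mathbf T$ upper triangular, possibly singular. Since $(\mathbf T^*\mathbf X\mathbf T)_{[k]}=\mathbf T_{[k]}^*\mathbf X_{[k]}\mathbf T_{[k]}$,

$$\Delta_\lambda(\mathbf Q^*\boldsymbol\Omega^{1/2}\mathbf S\boldsymbol\Omega^{1/2}\mathbf Q)=\Delta_\lambda(\mathbf Q^*\boldsymbol\Omega\mathbf Q)\,\Delta_\lambda(\mathbf U^*\mathbf S\mathbf U).$$

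Hence (4) is a mixture of the functions

$$\mathbf S\mapsto\Delta_\lambda(\mathbf U^*\mathbf S\mathbf U)/[N]_\lambda\tag{5}$$

with nonnegative weights $e^{-\operatorname{tr}\boldsymbol\Omega}\frac{\dim\lambda}{|\lambda|!}s_\lambda(\mathbf I)\Delta_\lambda(\mathbf Q^*\boldsymbol\Omega\mathbf Q)\,d\mathbf Q$. Their marginal in $\lambda$ is (3).

Under the central law, Bartlett's decomposition gives $\mathbf U^*\mathbf S\mathbf U=\mathbf L\mathbf L^*$, with $\mathbf L$ as in the statement for $\lambda=0$. As $\Delta_\lambda(\mathbf L\mathbf L^*)=\prod_kL_{kk}^{2\lambda_k}$, the function (5) is a probability density which raises the $k$-th Gamma parameter by $\lambda_k$. Finally, for almost every $\mathbf Q$, the first $\operatorname{rank}\mathbf C$ columns of $\boldsymbol\Omega^{1/2}\mathbf Q$ span the range of $\mathbf C$. ∎

**Remark 1.** In general $\mathbf S$ cannot be coupled with a clean matrix $\mathbf S^0$ so that $\mathbf S\succeq\mathbf S^0$. Take $\mathbf R=\mathbf I$ and $\boldsymbol\Omega=\omega\mathbf e_1\mathbf e_1^*$ with $\omega>0$. The entries $S_{22}$ and $S^0_{22}$ have the same law, so they would be equal, which forces $S_{12}=S^0_{12}$. But these have variances $N+\omega$ and $N$. The inflation heuristic therefore fails as a matrix inequality.

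We now state the main result.

**Theorem 3.** *Let $N\ge M\ge d\ge1$, and let $\mathbf R$ and $\mathbf C$ be arbitrary. Let $\mathbf B$, of rank $d$, be deterministic or any measurable function of $\mathbf A$. On an enlarged probability space, there exist a partition $\lambda$ with law (3) and i.i.d. standard exponential variables $E_1,\dots,E_M$, independent of $(\mathbf A,\lambda)$, such that*

$$\log D=\sum_{k=1}^M\frac{E_k}{N-k+1+\lambda_k},\qquad \log G\le\sum_{k=M-d+1}^M\frac{E_k}{N-k+1+\lambda_k}.\tag{6}$$

*If $\mathbf B$ is deterministic and $\mathbf B^*\mathbf R^{-1}\mathbf C=\mathbf 0$, the second relation is an equality.*

The identity for $D$ alone is a mixture formula of the kind known for Wilks' criterion [19]. The new point is the simultaneous control of $G$, which depends on the orientation of the contamination. In particular, fix the spectrum of $\boldsymbol\Omega$, with rank at most $M-d$. For any statistic nondecreasing in $G$, the PFA is then largest when the contamination is orthogonal to the signal subspace after whitening.

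The proof needs a rearrangement inequality. Denote by $\mathbf P_{\mathcal V}$ the orthogonal projector onto $\mathcal V$, and by $\mathbf P_k$ the projector onto the first $k$ coordinates.

**Lemma 1.** *Let $\mathbf z$ be uniform on a centred sphere of $\mathbb C^m$ of radius less than one, and let*

$$h(\mathbf z)=\prod_{k=1}^m(1-\|\mathbf P_k\mathbf z\|^2)^{n_k},\qquad n_k\ge0 .$$

*Let $\mathcal V$ be a subspace of dimension $d$, and $\mathcal W$ the span of the last $d$ coordinate vectors. For every bounded nondecreasing $\varphi$,*

$$\mathbb E\big[h(\mathbf z)\varphi(\|\mathbf P_{\mathcal V}\mathbf z\|^2)\big]\le\mathbb E\big[h(\mathbf z)\varphi(\|\mathbf P_{\mathcal W}\mathbf z\|^2)\big].$$

The real analogue with $d=1$ follows from a theorem of Das Gupta et al. [20], whose rotation argument we adapt.

*Proof.* We may assume that $\varphi$ is smooth. We argue by induction on $d$, the cases $d=0$ and $d=m$ being trivial.

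Drop the factor $k=m$, which is constant on the sphere, and extend each remaining nontrivial factor by zero where $\|\mathbf P_k\mathbf z\|\ge1$. Then $h$ is even and log-concave on $\mathbb C^m\simeq\mathbb R^{2m}$, smooth in the open unit ball, and independent of $z_m$.

Write $\mathcal V$ as an orthogonal sum $\mathcal V'\oplus\mathbb C\mathbf v$, with $\mathcal V'\perp\mathbf e_m$ and $\|\mathbf v\|=1$. Up to a phase, $\mathbf v=\mathbf v_{\theta_0}$ for some $\theta_0\in[0,\pi/2]$, where

$$\mathbf v_\theta=\cos\theta\,\mathbf e_m+\sin\theta\,\mathbf e,\qquad \dot{\mathbf v}_\theta=-\sin\theta\,\mathbf e_m+\cos\theta\,\mathbf e,$$

and $\mathbf e$ is a unit vector orthogonal to $\mathcal V'$ and $\mathbf e_m$. Set $\mathcal V_\theta=\mathcal V'\oplus\mathbb C\mathbf v_\theta$, so that $\dot{\mathbf v}_\theta\in\mathcal V_\theta^\perp$. Let $J(\theta)=\mathbb E[h(\mathbf z)\varphi(\|\mathbf P_{\mathcal V_\theta}\mathbf z\|^2)]$. With $\langle\mathbf u,\mathbf z\rangle=\operatorname{Re}\mathbf u^*\mathbf z$,

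$$J'(\theta)=2\sum_{\zeta\in\{1,i\}}\mathbb E\Big[\varphi'(\|\mathbf P_{\mathcal V_\theta}\mathbf z\|^2)\,h(\mathbf z)\,\langle\zeta\mathbf v_\theta,\mathbf z\rangle\langle\zeta\dot{\mathbf v}_\theta,\mathbf z\rangle\Big].$$

Condition on $\|\mathbf P_{\mathcal V_\theta}\mathbf z\|$. The components of $\mathbf z$ in $\mathcal V_\theta$ and $\mathcal V_\theta^\perp$ are then independent and uniform on the boundaries of two centred balls $\mathcal B_1$ and $\mathcal B_2$, whose product lies in the open unit ball. Apply the divergence theorem in each ball. The conditional mean of $h(\mathbf z)\langle\zeta\mathbf v_\theta,\mathbf z\rangle\langle\zeta\dot{\mathbf v}_\theta,\mathbf z\rangle$ is a positive multiple of

$$\int_{\mathcal B_1\times\mathcal B_2}\partial_{\zeta\mathbf v_\theta}\partial_{\zeta\dot{\mathbf v}_\theta}h=\sin\theta\cos\theta\ \partial^2_{\zeta\mathbf e}\Phi(\mathbf 0),\qquad \Phi(\mathbf y)=\int_{\mathcal B_1\times\mathcal B_2}h(\mathbf y+\mathbf u)\,d\mathbf u,$$

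where we used $\partial_{\zeta\mathbf e_m}h=0$. The function $\Phi$ is even, and it is log-concave as a convolution of log-concave functions [21]. It is thus maximal at $\mathbf 0$, so $J'\le0$ on $[0,\pi/2]$ and $J(\theta_0)\le J(0)$.

We may therefore replace $\mathcal V$ by $\mathcal V'\oplus\mathbb C\mathbf e_m$. Given $z_m$, the other coordinates are uniform on a sphere of $\mathbb C^{m-1}$, and $h$ has the same form there. The induction hypothesis, applied to $\mathcal V'$ and $\varphi(\cdot+|z_m|^2)$, completes the proof. ∎

*Proof of Theorem 3.* Multiplying the data and $\mathbf B$ by $\mathbf R^{-1/2}$ changes neither $(G,D)$ nor the $\sigma$-field of $\mathbf A$, so we take $\mathbf R=\mathbf I$. Set $\mathbf q=\mathbf A^{-1/2}\mathbf x$ and $\mathcal V=\operatorname{range}(\mathbf A^{-1/2}\mathbf B)$. From $\mathbf S=\mathbf A^{1/2}(\mathbf I-\mathbf q\mathbf q^*)\mathbf A^{1/2}$ we obtain

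$$D=\frac1{1-\|\mathbf q\|^2},\qquad G=1+D\,\|\mathbf P_{\mathcal V}\mathbf q\|^2 .\tag{7}$$

For clean data, $[\mathbf x,\mathbf y_1,\dots,\mathbf y_N]$ is invariant in law under right multiplication by a unitary matrix. Hence $\mathbf q$ is independent of $\mathbf A$, and is distributed as $M$ coordinates of a uniform unit vector of $\mathbb C^{N+1}$. In any orthonormal basis, the variables

$$\beta_k(\mathbf q)=\frac{1-\|\mathbf P_k\mathbf q\|^2}{1-\|\mathbf P_{k-1}\mathbf q\|^2},\qquad k=1,\dots,M,$$

are then independent with laws $\mathrm{Beta}(N-k+1,1)$.

For contaminated data, introduce $(\lambda,\mathbf U)$ as in Theorem 2, with $\mathbf x$ independent of $(\lambda,\mathbf U,\mathbf S)$. Given $(\lambda,\mathbf U)$, the pair $(\mathbf S,\mathbf x)$ has density (5) with respect to its clean law. Let $\mathbf U_k$ consist of the first $k$ columns of $\mathbf U$. Express $\mathbf q$ in the Gram–Schmidt basis of the columns of $\mathbf A^{1/2}\mathbf U$, so that $\mathbf P_k$ projects onto the range of $\mathbf A^{1/2}\mathbf U_k$. The determinant lemma gives

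$$\det(\mathbf U_k^*\mathbf S\mathbf U_k)=\det(\mathbf U_k^*\mathbf A\mathbf U_k)\,(1-\|\mathbf P_k\mathbf q\|^2).$$

Consequently, given $(\lambda,\mathbf U,\mathbf A)$, the density of $\mathbf q$ with respect to its clean law is proportional to

$$h(\mathbf q)=\prod_{k=1}^M(1-\|\mathbf P_k\mathbf q\|^2)^{\lambda_k-\lambda_{k+1}}=\prod_{k=1}^M\beta_k(\mathbf q)^{\lambda_k}.$$

The second form shows that the $\beta_k(\mathbf q)$ are conditionally independent with laws $\mathrm{Beta}(N-k+1+\lambda_k,1)$.

The first form allows us to apply Lemma 1, since the conditioning fixes $\mathcal V$. Given also $\|\mathbf q\|$, the variable $\|\mathbf P_{\mathcal V}\mathbf q\|$ is stochastically smaller than $\|\mathbf P_{\mathcal W}\mathbf q\|$. Quantile coupling therefore provides a vector $\mathbf q'$, with the same conditional law as $\mathbf q$, such that

$$\|\mathbf q'\|=\|\mathbf q\|,\qquad \|\mathbf P_{\mathcal V}\mathbf q\|\le\|\mathbf P_{\mathcal W}\mathbf q'\|.$$

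Set $E_k=-(N-k+1+\lambda_k)\log\beta_k(\mathbf q')$. Given $(\lambda,\mathbf U,\mathbf A)$, these are i.i.d. standard exponential variables. By (7),

$$D=\prod_{k=1}^M\beta_k(\mathbf q')^{-1},\qquad G\le\frac{1-\|\mathbf P_{M-d}\mathbf q'\|^2}{1-\|\mathbf q'\|^2}=\prod_{k>M-d}\beta_k(\mathbf q')^{-1},$$

which is (6).

Suppose finally that $\mathbf B^*\mathbf C=\mathbf 0$. The density (5) involves only the first $\operatorname{rank}\mathbf C$ columns of $\mathbf U$, which are orthogonal to $\mathbf B$. We may thus choose the last $d$ columns to span the range of $\mathbf B$. Then $\mathcal W=\mathcal V$, and $\mathbf q'=\mathbf q$ gives equality. ∎

## 3. PERFORMANCE ANALYSIS OF THE CLASSICAL DETECTORS

In this section $\mathbf B$ is deterministic and $d<M$. Consider the test $f(G,D)>\eta$, where $f(g,t)$ is continuous on $\{1<g\le t\}$ and nondecreasing in $g$. Let $P_{M,N}(\eta)$ be its PFA on clean data of dimension $M$ with $N$ training samples. Let $P_r^\star(\eta)$ be the supremum of its PFA over all $\mathbf R$ and all $\mathbf C$ of rank at most $r\ge1$. The rank is at most the number of contaminated samples, and at most the number of distinct interfering signatures.

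**Theorem 4.**

*(i) If $f$ is nondecreasing in $t$, then for every $r$,*

$$P_r^\star(\eta)=P_{M,N}(\eta).$$

*(ii) If $f$ is nonincreasing in $t$ and $r\le M-d$, then*

$$P_r^\star(\eta)=P_{M-r,\,N-r}(\eta).$$

*This exceeds $P_{M,N}(\eta)$ whenever $f$ is strictly decreasing in $t$ and $0<P_{M,N}(\eta)<1$.*

*(iii) If $f$ is nonincreasing in $t$ and $g\mapsto f(g,g)$ is nondecreasing, then for every $r\ge M-d$,*

$$P_r^\star(\eta)=P_{d,\,N-M+d}(\eta).$$

Part (i) covers the GLRT, the AMF and the energy detector. Parts (ii) and (iii) cover the ANMF, ABORT and Rao detectors. Kalson's detector keeps a level in $(0,1)$ if and only if $\epsilon\le1$.

*Proof.* With the variables of Theorem 3, set

$$G_0=\exp\sum_{k>M-d}\frac{E_k}{N-k+1},\qquad D_r=\exp\sum_{k>r}\frac{E_k}{N-k+1}\quad(0\le r\le M-d).$$

By Theorem 1, $(G_0,D_r)$ has the clean law for the sizes $(M-r,N-r)$.

(i) By (6), $G\le G_0$ and $D\le D_0$, so $f(G,D)\le f(G_0,D_0)$. The bound is attained at $\mathbf C=\mathbf 0$.

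(ii) Since $\lambda_k=0$ for $k>r$, we have $G\le G_0\le D_r\le D$. Hence $f(G,D)\le f(G_0,D_r)$, which is the upper bound.

For the lower bound, take any $\mathbf C$ of rank $r$ whose range meets that of $\mathbf B$ only at $\mathbf 0$, and contaminate by $s\mathbf C$ with $s\to\infty$. After whitening and unitary changes of basis on both sides, $\mathbf C=\operatorname{diag}(\boldsymbol\Sigma,\mathbf 0)$ with $\boldsymbol\Sigma$ invertible of size $r$. Partition the noise matrix into corresponding blocks $\mathbf W_{ij}$, and let $\boldsymbol\Lambda_s=\operatorname{diag}(s^{-1}\mathbf I_r,\mathbf I_{M-r})$. Then

$$\boldsymbol\Lambda_s[\mathbf y_1,\dots,\mathbf y_N]\to\begin{pmatrix}\boldsymbol\Sigma&\mathbf 0\\ \mathbf W_{21}&\mathbf W_{22}\end{pmatrix}.$$

Taking a Schur complement,

$$\mathbf S^{-1}=\boldsymbol\Lambda_s(\boldsymbol\Lambda_s\mathbf S\boldsymbol\Lambda_s)^{-1}\boldsymbol\Lambda_s\to\operatorname{diag}\big(\mathbf 0,(\mathbf W_{22}\mathbf W_{22}^*)^{-1}\big)\quad\text{a.s.}$$

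The block $\mathbf W_{22}$ has size $(M-r)\times(N-r)$, and the last $M-r$ rows of $\mathbf B$ have rank $d$. Thus $(G,D)$ converges a.s. to a clean pair for these sizes. As $\{f>\eta\}$ is open, Fatou's lemma gives the lower bound.

For strictness, if $0<P_{M,N}(\eta)<1$, connectedness gives a point $1<g<t$ with $f(g,t)=\eta$. Then $f(g,g)>\eta>f(g,t+1)$. The point $(g,g,t+1)$ belongs to the support of $(G_0,D_r,D_0)$. Hence $f(G_0,D_r)>\eta>f(G_0,D_0)$ with positive probability, while $f(G_0,D_r)\ge f(G_0,D_0)$ always.

(iii) For any $\mathbf C$, $f(G,D)\le f(G,G)\le f(G_0,G_0)$, and $G_0=D_{M-d}$. The lower bound is (ii) with $r=M-d$. ∎

**Remark 2.** Under (iii), the region $\{f(G,D)>\eta\}$ is contained in the GLRT region $\{f(G,G)>\eta\}$, and the two have the same worst-case PFA over all $\mathbf C$. At equal guaranteed PFA, the GLRT therefore detects every target that such a detector does.

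**Remark 3.** By (i), false alarm control requires no target-free data. Test each of $N+1$ cells by the GLRT or the AMF at nominal level $p$, with the other cells as training data. Whatever the number of targets, the expected number of false alarms is at most $p$ times the number of empty cells.

Because Theorem 3 holds conditionally on $\mathbf A$, it can be iterated. Consider a finite sequence $\mathbf y_1,\mathbf y_2,\dots$ of the form (1), and let $\mathbf S_n=\sum_{j\le n}\mathbf y_j\mathbf y_j^*$. For $n>M$, let $(G_n,D_n)$ be the pair (2) computed with $\mathbf x=\mathbf y_n$ and $\mathbf S=\mathbf S_{n-1}$.

**Proposition 1.** *The pairs $(G_n,D_n)$ with $\mathbf c_n=\mathbf 0$ are jointly stochastically dominated by independent pairs having their clean laws. In particular, if $\mathbf c_{N+1}=\dots=\mathbf c_{N+L}=\mathbf 0$, the GLRT of [4] for $L$ test cells,*

$$\frac{\det(\mathbf B^*\mathbf S_N^{-1}\mathbf B)}{\det(\mathbf B^*\mathbf S_{N+L}^{-1}\mathbf B)}>\eta,$$

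*has at most its nominal PFA for all $\mathbf c_1,\dots,\mathbf c_N$.*

*Proof.* Let $\varphi$ be a bounded nondecreasing function of these pairs, and let $n$ be the first index concerned. The later pairs are functions of $\mathbf S_n$ and of $(\mathbf y_j)_{j>n}$, and the latter samples are independent of $\mathbf y_1,\dots,\mathbf y_n$. By Theorem 3 with $\mathbf A=\mathbf S_n$, replacing $(G_n,D_n)$ by an independent clean pair does not decrease $\mathbb E\varphi$. We repeat this with each following index.

Every step is an equality on clean data. The last claim follows because the statistic equals $\prod_{n=N+1}^{N+L}G_n$. ∎

No lower bound on the PD can be expected without restricting $\mathbf C$, since a strong copy of the target masks it. It is enough, however, to bound one component of the contamination.

**Proposition 2.** *Let $d=1$ and $\mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R+\alpha^2\mathbf b\mathbf b^*)$. Set $\chi=\alpha^2\mathbf b^*\mathbf R^{-1}\mathbf b$ and $\mathcal E=\|\mathbf C^*\mathbf R^{-1}\mathbf b\|^2/(\mathbf b^*\mathbf R^{-1}\mathbf b)$. Then*

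$$\mathbb P(G>1+\eta)\ge\mathbb E\Big[(1+s)^{-(N-M+1)}e^{-\mathcal Es/(1+s)}\Big],\qquad s=\frac{\eta}{1+\chi\varrho_0},$$

*for every $\eta>0$, where $\varrho_0\sim\mathrm{Beta}(N-M+2,M-1)$. Equality holds for $\mathbf C=\mathbf 0$.*

*Proof.* Take $\mathbf R=\mathbf I$ and $\mathbf b$ proportional to $\mathbf e_1$. Split $\mathbf x$ into $(x_1,\mathbf x_2)$, and the training matrix into its first row $\mathbf t$ and the remaining rows $\mathbf Y_2$. Let $\varrho^{-1}=1+\mathbf x_2^*(\mathbf Y_2\mathbf Y_2^*)^{-1}\mathbf x_2$. Block inversion gives

$$G-1=\frac{\varrho\,|x_1-\mathbf t\mathbf Y_2^*(\mathbf Y_2\mathbf Y_2^*)^{-1}\mathbf x_2|^2}{\|\mathbf t\mathbf P_{\ker\mathbf Y_2}\|^2}.$$

Given $(\mathbf x_2,\mathbf Y_2)$, the numerator is the squared modulus of a Gaussian variable of variance $1+\chi\varrho$, and removing its mean lowers its tail. The denominator is an independent noncentral Gamma variable with shape $N-M+1$ and noncentrality at most $\mathcal E$. Its Laplace transform yields the stated expression with $\varrho$ in place of $\varrho_0$.

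This expression is nondecreasing in $\varrho$. By Theorem 3 in dimension $M-1$, $\varrho$ is stochastically larger than $\varrho_0$. ∎

## 4. PERFORMANCE ANALYSIS OF LOW-RANK DETECTORS

We now take the covariance model of [1], namely $\mathbf R=\boldsymbol\Gamma+\sigma^2\mathbf I$ with $\boldsymbol\Gamma=\sum_{k=1}^K\gamma_k\mathbf u_k\mathbf u_k^*$, where the $\mathbf u_k$ are orthonormal and $\gamma_k>0$. Let $\|\mathbf b\|=1$, and let $\hat{\boldsymbol\Pi}$ project onto the eigenvectors associated with the $M-K$ smallest eigenvalues of $\mathbf S$. The LR-ANMF statistic is

$$T=\frac{2M\,|\mathbf b^*\hat{\boldsymbol\Pi}\mathbf x|^2}{\|\hat{\boldsymbol\Pi}\mathbf b\|^2\|\hat{\boldsymbol\Pi}\mathbf x\|^2}\in[0,2M].$$

For this detector, even contamination by the tested signature can create false alarms.

**Proposition 3.** *Let $1\le K\le M-2$ and $\mathbf b\notin\operatorname{range}\boldsymbol\Gamma$. Let $\mathbf c_n=\rho g_n\mathbf b$ for $n\le N_c$ and $\mathbf c_n=\mathbf 0$ otherwise, with $N_c\ge1$, $\rho>0$ and $g_n$ i.i.d. $\mathcal N_{\mathbb C}(0,1)$. Under $\mathcal H_0$, as $\sigma\to0$ with the other parameters fixed, $\mathbb P(T>\eta)\to1$ for every $\eta<2M$.*

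*Proof.* At $\sigma=0$, the data lie in $\mathcal L=\mathbb C\mathbf b\oplus\operatorname{range}\boldsymbol\Gamma$. Given $\mathbf g=(g_n)$, a unitary change of the sample index moves all the contamination into one column. Thus $\mathbf S$ has the law of $\mathbf y\mathbf y^*+\mathbf S'$, where $\mathbf y=\mathbf n+\rho\|\mathbf g\|\mathbf b$, $\mathbf n\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\boldsymbol\Gamma)$, and $\mathbf S'$ is an independent nonsingular Wishart matrix on $\operatorname{range}\boldsymbol\Gamma$. The map $(\|\mathbf g\|,\mathbf n,\mathbf S')\mapsto\mathbf S$ is a block Cholesky parametrization, so $\mathbf S$ has a density on the positive definite operators of $\mathcal L$.

Almost surely, its $K+1$ nonzero eigenvalues are then simple, and its $(K+1)$-th eigenvector $\hat{\mathbf u}$ is orthogonal to neither $\mathbf b$ nor $\mathbf x$. Realize the noise for all $\sigma$ on one probability space. By continuity of spectral projectors, $\hat{\boldsymbol\Pi}\mathbf b$ and $\hat{\boldsymbol\Pi}\mathbf x$ converge to nonzero multiples of $\hat{\mathbf u}$, so $T\to2M$ a.s. ∎

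The contamination has displaced one clutter direction from the estimated subspace. Theorem 3 provides a remedy, since it allows $\mathbf B$ to depend on $\mathbf A$. For any measurable, a.s. nonzero filter $\mathbf w=\mathbf w(\mathbf A)$, define

$$T_{\mathbf w}=(1+\mathbf x^*\mathbf S^{-1}\mathbf x)\,\frac{|\mathbf w^*\mathbf x|^2}{\mathbf w^*\mathbf A\mathbf w}.$$

The use of weights computed from the pooled matrix to obtain exact tests on clean data is due to Läuter [22].

To define a low-rank filter, let $\hat\ell_1\ge\dots\ge\hat\ell_M$ and $\hat{\mathbf u}_k$ be the eigenvalues and eigenvectors of $\hat{\mathbf A}=\mathbf A/(N+1)$, and let $\hat\sigma^2$ be the mean of the $M-K$ smallest eigenvalues. As in [15], let $\hat\mu_k$ be the solution larger than $\hat\sigma^2(1+\sqrt{M/N})$ of

$$\mu\Big(1+\frac MN\,\frac{\hat\sigma^2}{\mu-\hat\sigma^2}\Big)=\hat\ell_k .$$

We put $\hat\mu_k=0$ if there is no such solution, and set

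$$\mathbf w_{\rm LR}=\mathbf b-\sum_{k=1}^K\frac{\hat\mu_k}{\hat\ell_k}\,\hat{\mathbf u}_k\hat{\mathbf u}_k^*\mathbf b .$$

**Proposition 4.** *Let $p\in(0,1)$ and $\eta=p^{-1/(N-M+1)}-1$.*

*(i) For every filter $\mathbf w(\mathbf A)$, every $\mathbf R$ and every $\mathbf C$, the test $T_{\mathbf w}>\eta$ has PFA at most $p$, with equality if $\mathbf C=\mathbf 0$.*

*(ii) Let $\mathbf C=\mathbf 0$ and $\mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R+\alpha^2\mathbf b\mathbf b^*)$. Suppose that $N\to\infty$ with $M/N\to c\in(0,1)$ and $|\mathbf b^*\mathbf u_k|^2\to\tau_k$, while $\alpha$, $\sigma$, $K$ and $\gamma_1>\dots>\gamma_K>\sigma^2\sqrt c$ are fixed. Then*

$$\mathbb P(T_{\mathbf w_{\rm LR}}>\eta)\to p^{1/(1+\alpha^2\xi^2/v)},$$

*where*

$$\psi_k=\frac{\gamma_k^2-\sigma^4c}{\gamma_k(\gamma_k+\sigma^2c)},\qquad \xi=1-\sum_k\psi_k\tau_k,\qquad v=\sigma^2\xi+\sum_k\gamma_k(1-\psi_k)^2\tau_k .$$

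The limit in (ii) is the asymptotic PD of the improved LR-ANMF on clean data [1, 15]. The finite-sample guarantee (i) is thus obtained at no asymptotic cost.

*Proof.* (i) Take $\mathbf B=\mathbf A\mathbf w$. By (7), $G=1+T_{\mathbf w}$, and (6) gives $\log G\le E_M/(N-M+1)$. For $\mathbf C=\mathbf 0$ there is equality in law, since $\mathbf q$ is spherical and independent of $\mathbf A$.

(ii) By scaling we take $\sigma=1$. Write $\mathbf w=\mathbf w_{\rm LR}$, $\mu_k=1+\gamma_k$, $\mathbf w_\circ=\mathbf R^{-1}\mathbf b$ and $\nu=\lim\mathbf b^*\mathbf R^{-1}\mathbf b$.

We first work under $\mathcal H_0$. By [23] (see also [1, Th. 1]), $\hat\ell_k\to\mu_k(1+c/\gamma_k)$, and

$$\mathbf b^*\hat{\mathbf u}_k\hat{\mathbf u}_k^*\mathbf d-\psi_k\,\mathbf b^*\mathbf u_k\mathbf u_k^*\mathbf d\to0$$

for bounded deterministic $\mathbf d$. Since $\hat\sigma^2\to1$, we get $\hat\mu_k\to\mu_k$. The law of large numbers then gives, in probability,

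$$\mathbf w_\circ^*\hat{\mathbf A}\mathbf w_\circ\to\nu,\qquad \mathbf w^*\hat{\mathbf A}\mathbf w_\circ=\mathbf b^*\hat{\mathbf A}\mathbf w_\circ-\sum_k\hat\mu_k\mathbf b^*\hat{\mathbf u}_k\hat{\mathbf u}_k^*\mathbf w_\circ\to\xi,$$

$$\mathbf w^*\hat{\mathbf A}\mathbf w\to1+\sum_k\gamma_k\tau_k-\sum_k\mu_k\Big(2-\frac{\gamma_k}{\gamma_k+c}\Big)\psi_k\tau_k=v .$$

The last equality uses $\mu_k(2-\gamma_k/(\gamma_k+c))=1+2\gamma_k-\gamma_k\psi_k$.

Recall that $\mathbf x=\mathbf A^{1/2}\mathbf q$, where $\mathbf q$ is independent of $\mathbf A$ and consists of $M$ coordinates of a uniform unit vector of $\mathbb C^{N+1}$. Hence $D\to1/(1-c)$, and

$$X_1=\frac{\mathbf w^*\mathbf x}{(\mathbf w^*\hat{\mathbf A}\mathbf w)^{1/2}},\qquad X_2=\frac{\mathbf w_\circ^*\mathbf x}{(\mathbf b^*\mathbf R^{-1}\mathbf b)^{1/2}}$$

converge jointly to standard complex Gaussian variables with correlation $\xi/\sqrt{v\nu}$.

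The likelihood ratio of the alternative is $(1+\chi)^{-1}\exp\big(\chi|X_2|^2/(1+\chi)\big)$, with $\chi=\alpha^2\mathbf b^*\mathbf R^{-1}\mathbf b\to\alpha^2\nu$. By Le Cam's third lemma, under the alternative $X_1$ converges to $\mathcal N_{\mathbb C}(0,1+\alpha^2\xi^2/v)$, and $D$ keeps its limit. We conclude from $(N-M+1)T_{\mathbf w}=|X_1|^2(1+o_P(1))$ and $(N-M+1)\eta\to\log(1/p)$. ∎

## 5. NUMERICAL EXAMPLE

We take the sizes used in [1], $M=60$ and $N=120$, with $d=1$ and a nominal PFA of $p=10^{-6}$. On clean data the Rao statistic has law $\mathrm{Beta}(1,N)$. By Theorem 4, its worst-case PFA is therefore $p^{1-\min(r,M-1)/N}$. The table below evaluates the exact formulas and involves no simulation.

| Contamination rank $r$ | 1 | 10 | 30 | $\ge59$ |
|---|---|---|---|---|
| GLRT, AMF, $T_{\mathbf w_{\rm LR}}$ | $10^{-6}$ | $10^{-6}$ | $10^{-6}$ | $10^{-6}$ |
| Rao test | $1.1\cdot10^{-6}$ | $3.2\cdot10^{-6}$ | $3.2\cdot10^{-5}$ | $8.9\cdot10^{-4}$ |

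The worst-case PFA of the ANMF exceeds $p$ as soon as $r=1$. It equals $1$ for $r\ge59$, because this statistic is identically one in dimension one.

## 6. CONCLUSION

For Gaussian noise, $N\ge M$ training samples and additive contamination independent of the noise, we have obtained the exact finite-sample worst-case PFA of the classical SCM-based detectors. Thresholds computed for clean data remain valid for the GLRT and the AMF. For the ANMF, ABORT and Rao detectors, the worst contamination removes one dimension and one training sample per unit of rank, up to rank $M-d$. The LR-ANMF can lose false alarm control entirely. A low-rank filter built from the pooled matrix restores it, with no asymptotic loss on clean data in the spiked regime considered.
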